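# Learning to Stay Cautious

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that is trained and then deployed sees no further rewards, and it rarely knows which states it will meet. A fixed reward model that cannot be exploited in this setting must assume the worst at every state, which can make it useless even on the training distribution. We show that a memory of the agent's own states and actions resolves this conflict.

Suppose that the true reward lies in a known set of $[0,1]$-valued functions of pseudo-dimension $d$, all within $\alpha$ of the learned model on the training distribution. Given that distribution, we construct a penalty such that, along every trajectory and over every time window, the penalized model overstates the total true reward by at most $O(d\log(1/\alpha))$. Its error on the training distribution remains $O(\alpha)$ after every history, and it never falls below the worst plausible reward.

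We identify the best trade-off for such penalties exactly, for totals counted from the start of deployment, as the value of an optimal stopping problem. We also show that our bound is tight in the worst case. For ReLU networks of size $W$, knowledge of the training distribution can be replaced by $\tilde O(\mathrm{poly}(W)/\alpha)$ unlabeled examples. The results are statistical, and we do not claim that the penalties are efficiently computable in general.

## 1 Introduction

A central problem in AI safety is that an agent which optimizes a learned reward model seeks out the model's errors. Consider a delivery robot whose model overrates one shortcut that hardly appeared in training. The model passes every test, yet the deployed robot takes the shortcut on every trip, and no reward tells it to stop. Language models optimized against learned rewards fail in a similar way (Gao et al., 2023).

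Mohammedalamen et al. (2025) proposed that caution in this train-and-deploy setting can be learned. Their agent fits an ensemble of reward models and computes a robust policy with $k$-of-$N$ counterfactual regret minimization (Chen & Bowling, 2012). Their theorems concern the optimizer and do not bound the true reward that the agent collects. The agent must also be given the transitions of the novel environment, including its state distribution, an assumption that they single out as needing to be relaxed. We ask whether an agent can stay cautious for an unlimited time when it does not know how its states are generated and never sees another reward.

Existing guarantees do not cover this setting. Pointwise reliable learning (Rivest & Sloan, 1988) is impossible even for very simple classes. Transductive methods need a batch of test inputs in advance (Goldwasser et al., 2020; Kalai & Kanade, 2021). Their online counterparts need the true label after each prediction (Goel et al., 2023; Blanchard et al., 2026).

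We assume throughout that the true reward belongs to a known set of plausible rewards. Our contributions are as follows.

1. For a known training distribution, we determine exactly how well a history-dependent penalty can cover a model's errors. The worst adaptive deployment is exactly as hard as an i.i.d. familiar one that is stopped at the worst moment (Theorem 1).
2. For a known training distribution, pseudo-dimension $d$ and model error $\alpha$, an average penalty of $\varepsilon\in[72\alpha,1/32]$ on familiar data limits the total overstatement to $O\big(d\log(1/\alpha)/\log(\varepsilon/\alpha)\big)$ for all time. This is tight (Theorem 2).
3. For ReLU networks, we obtain average penalty $O(\alpha)$ and overstatement $O(d\log(1/\alpha))$ from polynomially many unlabeled examples, even if the environment knows those examples (Theorem 3).
4. We derive guarantees for asking for help, acting in novel states, and improving on a fallback policy under transition uncertainty (Propositions 1–3 and Theorem 4).

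Section 2 gives a motivating example and Section 3 introduces the algorithm. Section 4 applies it to a sequence of tasks, and Section 5 states the main theorems. Sections 6 and 7 discuss limitations and impact. Related work and proofs are in the appendices.

## 2 A Motivating Example

Suppose that familiar states are uniform on $[0,1]$. The agent may ask for help, which pays $1/4$, or act, which paid $1$ on every training example. A network with three ReLU units can represent a reward for acting that dips to zero on a narrow interval. Any dip that misses the training states is plausible. Suppose that each dip has area at most $\alpha$. What should the agent do?

It could be robust at each state separately, as in the *single-image regime* of Mohammedalamen et al. Almost every state is the bottom of some plausible dip. A worst-case agent therefore almost always asks for help, however much data it has.

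It could instead be robust on average over a given state distribution, as in their *all-images regime*. Under the uniform distribution, acting earns at least $1-\alpha$, so the agent acts at most states. But if the environment lingers at a dip where the agent acts, the agent earns nothing, forever.

Their experiments display this tension. Their 1-of-20 policy asks for help on 89% of clothing images in the first regime and 29% in the second. On familiar digits the figures are 2.83% and 0.03%.

An agent with memory has a third option. It can act by default and grow suspicious of any region in which it has acted unusually often. This needs no rewards, because the agent can compute what each plausible error *would have* cost it so far. Our task is to make this work for general reward classes, which offer no obvious regions to count.

## 3 Learning to Stay Cautious

**Setting.** Let $\mathcal X=\mathcal S\times\mathcal A$ be the set of state–action pairs, with $\mathcal A$ finite, and let $P$ be the *familiar distribution* on $\mathcal X$. Training yields a set $V$ of plausible rewards $\mathcal X\to[0,1]$ and a model $\hat r\in V$. The true reward is in $V$. Deployment produces an arbitrary sequence $x_1,x_2,\dots$ in $\mathcal X$, and no rewards are observed. We assume that suprema over $V$ are measurable, as they are when $V$ is countable.

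**Inference.** We say that $V$ has *radius* $\alpha$ if $\mathbb E_P|\hat r-r|\le\alpha$ for every $r\in V$. Its *pseudo-dimension* is the VC dimension of the sets
$$C_r=\{(x,u):r(x)<u\},\qquad r\in V.$$
We use $d\ge1$ for an upper bound on it.

For example, let $V$ consist of all functions in a class of pseudo-dimension $d$ that fit $n$ noiseless examples from $P$. With probability $1-\delta$, it has radius $O((d\log n+\log(1/\delta))/n)$ (Appendix B.1). With noisy data, $V$ can be any confidence set.

**Penalties.** Let $f_r=\max\{\hat r-r,0\}$ be the amount by which the model overstates $r$, and let $\bar f=\sup_{r\in V}f_r$. A *rule* assigns a penalty $g(x\mid H)\ge0$ to each pair $x$ after each finite history $H$ of pairs. The penalized model at step $t$ is $\ell_t(x)=\hat r(x)-g(x\mid x_{<t})$.

**Definition 1.** A rule is *$(\varepsilon,B)$-cautious* if, for every pair $x$, history $H$, sequence $x_1,\dots,x_T$ and $r\in V$,
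$$g(x\mid H)\le \bar f(x),\tag{1}$$
$$\mathbb E_{X\sim P}\,g(X\mid H)\le\varepsilon,\tag{2}$$
$$\sum_{t=1}^T\big[f_r(x_t)-g(x_t\mid x_{<t})\big]\le B.\tag{3}$$
It is *uniformly* $(\varepsilon,B)$-cautious if (3) also holds when the sum starts at any later step.

By (1), $\ell_t$ is never below $\inf_{r\in V}r$, so an action on which all plausible rewards agree is never penalized. By (2), $\mathbb E_P|\ell_t-r|\le\alpha+\varepsilon$ at all times. By (3),
$$\sum_{t=1}^T r(x_t)\ \ge\ \sum_{t=1}^T\ell_t(x_t)-B .$$
This holds for every trajectory, and hence for every planner and all transition dynamics. Uniformity ensures that penalties paid during a long quiet period cannot excuse a later burst of errors.

Memory is essential. If $g$ ignores $H$, then (3) on constant sequences forces $g\ge\bar f$, so $\varepsilon\ge\mathbb E_P\bar f$. In Section 2, this means valuing the act at zero almost everywhere.

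**Finite Ensembles.** If $V$ is finite, exponential weights suffice. Writing $f_r(H)=\sum_{x\in H}f_r(x)$, take
$$g(x\mid H)=\log_2\frac{\sum_r2^{f_r(H)+f_r(x)}}{\sum_r2^{f_r(H)}}.$$
The penalties telescope, and $2^y\le1+y$ on $[0,1]$, so this rule is $(\alpha/\ln2,\ \log_2|V|)$-cautious. However, an ensemble need not contain the true reward. Taking a finite cover of an infinite $V$ does not repair this, because a cover under $P$ can be wrong exactly where the deployed agent goes.

**Complete Algorithm.** Define the *exposure* of a history by $F(H)=\sup_{r\in V}f_r(H)$. Let $Z_1,Z_2,\dots$ be independent draws from $P$, and let $\varphi(m)=\mathbb E F(Z_{1:m})$. We charge a pair for the exposure that it adds to the real history extended by a random number of imagined familiar steps:
$$g_m(x\mid H)=\frac1m\sum_{j=0}^{m-1}\mathbb E\big[F(H,Z_{1:j},x)-F(H,Z_{1:j})\big].$$
One draw of $(j,Z_{1:j})$ and two maximizations over $V$ give an unbiased estimate of this penalty.

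**Lemma 1.** *The rule $g_m$ is $(\varphi(m)/m,\ \varphi(m))$-cautious.*

Algorithm 1 doubles this penalty and occasionally clears its memory, which makes it uniformly cautious (Lemma 2).

> **Algorithm 1: Staying Cautious**
>
> **Input:** $V$, $\hat r$, $P$, an integer $m$, and a positive $B_0\ge\varphi(m)$. Start with $H$ empty.
>
> **For** each state $s$ met in deployment:
> 1. For every action $a$, compute $c(a)=2g_m((s,a)\mid H)$.
> 2. Take an action $a$ that maximizes $\hat r(s,a)-\min\{c(a),\bar f(s,a)\}$.
> 3. If $c(a)<\bar f(s,a)$, append $(s,a)$ to $H$.
> 4. If $F(H)\ge2B_0$, empty $H$.

## 4 Tasks

We now describe what a cautious rule provides in three tasks of increasing complexity. Section 5 shows that rules with $\varepsilon=O(\alpha)$ and $B=O(d\log(1/\alpha))$ exist when $P$ is known, and can be built from unlabeled samples when rewards are networks.

**Asking for Help.** The agent has a binary classifier $\hat h$, and at each state it answers or asks for help. Take $\mathcal X=\mathcal S$ and $\hat r=1$. Let $V$ contain the function $\mathbb 1\{h=\hat h\}$ for each plausible labeling $h$.

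**Proposition 1.** *Let $g$ be uniformly $(\varepsilon,B)$-cautious and let $\eta>0$. Answer when $g(s\mid H)\le\eta$, where $H$ lists the states answered so far. On every stream, at most $\eta T+B$ of any $T$ consecutive answers are wrong. After every history, the agent asks for help on a fresh familiar state with probability at most $\varepsilon/\eta$.*

With $n$ labeled examples and $\eta=\sqrt\varepsilon$, both rates are $\tilde O(\sqrt{d/n})$. This is the rate that Goldwasser et al. (2020) obtain with the test inputs given in advance.

**Acting Without a Designated Safe Action.** The *greedy agent* takes $a_t\in\arg\max_a\ell_t(s_t,a)$. Let $v(s)=\max_a\inf_{r'\in V}r'(s,a)$ be the reward that a single action can guarantee at $s$. Write $r(s,\pi)$ for the mean reward of a policy $\pi$ at $s$.

Let $Q_t$ be the conditional law of $s_t$ given the past. It is unknown to the agent and may react to the agent's behavior. A *$\kappa$-split* consists of measures $Q_t=Q_t'+Q_t''$ and policies $\pi_t$, all determined by the past, such that
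$$Q_t'(ds)\,\pi_t(a\mid s)\le\kappa\,P(ds,a).$$
Thus $Q_t'$ is a familiar part of the state distribution and $Q_t''$ is the novel remainder.

**Proposition 2.** *Let $V$ have radius $\alpha$ and let $g$ be $(\varepsilon,B)$-cautious. For every $r\in V$, every $\kappa\ge0$ and every $\kappa$-split, the greedy agent satisfies*
$$\mathbb E\sum_{t=1}^Tr(s_t,a_t)\ge\mathbb E\sum_{t=1}^T\Big[\int r(s,\pi_t)\,dQ_t'+\int v\,dQ_t''\Big]-\kappa(\alpha+\varepsilon)T-B.$$

In total, the agent nearly matches one that is told which states are familiar, acts optimally on those, and collects the guaranteed reward on the rest. The per-step loss is $\tilde O(\kappa d/n)$, as in the batch guarantee of Kalai & Kanade (2021).

**Uncertain Transitions.** Actions may also have delayed consequences. Let $\mathcal M$ be a set of plausible continuing Markov decision processes (MDPs), which may differ in both their transitions and their rewards in $[0,1]$.

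Let $\pi_0$ be a deterministic fallback policy. Assume that in each $M\in\mathcal M$ it has an average reward $\rho_M$ and a bias $b_M:\mathcal S\to[0,\Lambda]$. This means that the advantage
$$A_M(s,a)=r_M(s,a)-\rho_M+\mathbb E_M[b_M(s')\mid s,a]-b_M(s)$$
vanishes at $a=\pi_0(s)$. Put $\Lambda'=2(1+\Lambda)$ and $V=\{\tfrac12+A_M/\Lambda':M\in\mathcal M\}$.

**Proposition 3.** *Let this $V$ have radius $\alpha$, and let $g$ be $(\varepsilon,B)$-cautious for it. In every $M\in\mathcal M$ and for every $\kappa$-split, the greedy agent satisfies*
$$\mathbb E\sum_{t=1}^Tr_M(s_t,a_t)\ge T\rho_M+\mathbb E\sum_{t=1}^T\int A_M(s,\pi_t)\,dQ_t'-\Lambda'\big[\kappa(\alpha+\varepsilon)T+B\big]-\Lambda .$$

Taking $\kappa=0$ shows that the agent's expected total reward is never more than a constant below $T\rho_M$. Larger values of $\kappa$ show that the same agent collects the improvements available in the familiar states that it visits.

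## 5 Cautious Rules for Continuing Deployment

Condition (3) quantifies over all trajectories. Our first theorem shows that its difficulty is nonetheless determined by i.i.d. familiar data. Define
$$B^*(\varepsilon)=\sup_\tau\ \mathbb E\big[F(Z_{1:\tau})-\varepsilon\tau\big],$$
where $\tau\ge0$ ranges over bounded stopping times.

**Theorem 1.** *For every $V$, $\hat r$, $P$, $\varepsilon\ge0$ and finite $B\ge0$, an $(\varepsilon,B)$-cautious rule exists if and only if $B\ge B^*(\varepsilon)$. The rule may depend on $P$.*

It follows from Lemma 1 and Theorem 1 that a finite $B$ is possible when $\varepsilon>\inf_m\varphi(m)/m$, and impossible when $\varepsilon<\inf_m\varphi(m)/m$. Rules without memory need $\varepsilon\ge\varphi(1)$. Memory therefore replaces the cost of the single-image regime with that of the all-images regime.

Next, we determine the worst-case trade-off in terms of the dimension.

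**Theorem 2.** *Let $0<72\alpha\le\varepsilon\le1/32$, and put*
$$R=\frac{d\ln(1/\alpha)}{\ln(\varepsilon/\alpha)}.$$
*If $V$ has pseudo-dimension at most $d$ and radius $\alpha$, then Algorithm 1, given $P$ and suitable $m$ and $B_0$, uses a uniformly $(\varepsilon,70R)$-cautious rule. Conversely, there are such $V$, $\hat r$ and $P$ for which every $(\varepsilon,B)$-cautious rule has $B\ge R/16$.*

Both theorems use $P$. A fixed sample is not an immediate substitute, because an unlimited deployment can adapt to that sample. We overcome this for neural networks.

An *architecture of size $W$* is a program that computes $r_\theta(x)$ from $\theta,x\in\mathbb R^W$ in at most $W$ steps. Each step is an addition, subtraction, multiplication, or two-way branch on a comparison. This includes ReLU networks with convolutions and max-pooling. No bound on the weights or inputs is imposed.

**Theorem 3.** *There is an absolute constant $c$ with the following property. Fix an architecture of size $W$, let $d=O(W^2)$ bound its pseudo-dimension, and let $\alpha\in(0,1/30]$ and $\delta\in(0,1/2]$. Let $V$ be any set of its functions that has radius $\alpha$ under an unknown distribution $P$. Given $\hat r$, $\bar f$, $\alpha$, $\delta$ and*
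$$n=\frac{\mathrm{poly}\big(W,\ \ln(1/\alpha),\ \ln(1/\delta)\big)}{\alpha}$$
*unlabeled draws from $P$, one can construct a rule that, with probability at least $1-\delta$, is uniformly $\big(c\alpha,\ c\,d\ln(1/\alpha)\big)$-cautious.*

*If the program may also use division, square roots, exponentials and logarithms, then its pseudo-dimension $d$ is finite. The same conclusion holds with a finite $n$ that depends only on the program, $\alpha$ and $\delta$.*

The last part covers sigmoid units and softmax attention. On the event of probability $1-\delta$, the guarantee holds for all histories at once, including those chosen with knowledge of the sample.

Finally, the plausible rewards may disagree widely even under $P$. The natural target is then the all-images robust value, which can be attained without knowing the state distribution.

**Theorem 4.** *Let $V$ have pseudo-dimension at most $d$ and any radius. Given $P$, $\kappa\ge1$ and $T\ge2$, there is an agent that observes no rewards and satisfies, for every $r\in V$ and every $\kappa$-split,*
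$$\mathbb E\sum_{t=1}^Tr(s_t,a_t)\ge\mathbb E\sum_{t=1}^T\Big[\inf_{r'\in V}\int r'(s,\pi_t)\,dQ_t'+\int v\,dQ_t''\Big]-O\big(\sqrt{dT\ln(\kappa T)}\big).$$

The proofs are in Appendix B.

## 6 Conclusions and Future Work

When the true reward lies in a known class of finite pseudo-dimension and the training distribution is available, an accurate reward model can be protected from exploitation for all time. This costs a constant factor in its error bound and requires neither feedback nor a model of the deployment. For networks, a finite sample of the training distribution is enough.

Three limitations remain. First, our general rules optimize or count over the plausible rewards, which may be intractable, and our constants are not tuned. Second, Theorem 3 uses the structure of networks, and we make no such claim for arbitrary classes. Third, our benchmarks are evaluated on the states that the agent reaches. We do not compute an optimal robust plan under transition uncertainty.

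## 7 Broader Impact

Our guarantees limit accumulated error. They do not rule out a single bad action, and the lower bound in Theorem 2 shows that some uncovered error is unavoidable. They also fail if the true reward is outside $V$. Applications in which one mistake is catastrophic need further safeguards.

## A Related Work

In **reliable learning** (Rivest & Sloan, 1988) and **KWIK learning** (Li et al., 2008), every answer must be correct. This corresponds to $B=0$, which forces the initial penalty to be $\bar f$.

**Transductive abstention** is the closest earlier work. Goldwasser et al. (2020) and Kalai & Kanade (2021) showed that unlabeled test inputs make abstention possible for every VC class. Their methods need no knowledge of $P$ and are efficient given an optimization oracle, but they require a batch of test inputs before deciding. We obtain their rates with decisions made one at a time on an unbounded, reactive stream, under the assumptions of Theorem 2 or 3.

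In the **adversarial injection model** (Goel et al., 2023), the learner has no clean training set, but it sees labels as it goes. Edelman & Goel (2026), Yu & Blanchard (2026) and Blanchard et al. (2026) treat unknown distributions. Even the censored variants reveal the label after each prediction, so the learner detects every mistake. Our agent detects none. The counting potential in Theorem 3 is related to the shattering potential of Goel et al. Our use of real algebraic geometry against adaptive streams parallels that of Yu & Blanchard.

**Pessimism** in offline reinforcement learning (Xie et al., 2021) and safe policy improvement (Ghavamzadeh et al., 2016) bound a policy's expected return from a specified starting distribution. Reward ensembles (Coste et al., 2024) use a fixed pointwise penalty. Condition (3) holds on each trajectory separately.

Several **proof techniques** are borrowed. Theorem 1 uses the envelope of Snell (1952) as in the hedging of American options (Shafer & Vovk, 2001). Our added observation is that monotone exposure makes the hedge a valid penalty. The imagined steps in Lemma 1 resemble random playout (Rakhlin et al., 2012). Lemma 3 uses the unbalanced double sample of Komlós et al. (1992). Theorem 4 combines our rules with the primal–dual method of online allocation (Agrawal & Devanur, 2015). Its special case $Q_t''=0$ is closely related to smoothed online learning (Haghtalab et al., 2021).

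## B Proofs

### B.1 Known results

We use Sauer's lemma and the following facts.

**Fact 1** (Li et al., 2001). There is a constant $c_0$ such that the following holds. Let a family of sets have VC dimension at most $d\ge1$, and let $\alpha\le1/2$. Let $\hat Q$ be the empirical measure of at least $c_0(d\ln(1/\alpha)+\ln(1/\delta))/\alpha$ draws from $Q$. With probability at least $1-\delta$, every set $C$ in the family satisfies $\hat Q(C)\le2Q(C)+\alpha$ and $Q(C)\le2\hat Q(C)+\alpha$.

**Fact 2** (Goldberg & Jerrum, 1995). Suppose that a family of sets has $p$ real parameters, and membership is a Boolean combination of $\sigma$ polynomial equalities and inequalities of degree at most $\Delta$. Then its VC dimension is at most $2p\log_2(8e\sigma\Delta)$.

**Fact 3** (Renegar, 1992). Consider a formula over the reals with one block of $W$ existential variables, $p$ free variables, and $\sigma$ polynomials of degree at most $\Delta\ge2$. It is equivalent to a quantifier-free formula in which the number of polynomials and their degrees are at most $(\sigma\Delta)^{O(pW)}$.

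**Fact 4** (Wilkie, 1996; Laskowski, 1992). A family of sets defined by one first-order formula over $(\mathbb R,+,\times,<,\exp)$, as its parameters vary, has finite VC dimension.

**Fact 5** (Haussler, 1995). A class of $[0,1]$-valued functions of pseudo-dimension at most $d$ contains an $\alpha$-cover in $L_1(P)$ of size at most $e(d+1)(2e/\alpha)^d$.

**Fact 6** (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Exponential weights over $N$ experts has regret at most $\sqrt{(T/2)\ln N}$ on every sequence of $T$ loss vectors in $[0,1]^N$.

The radius bound in Section 3 follows from Fact 1. For the true reward $r^*$, the sets $\{r>r^*\}$ and $\{r<r^*\}$ form two families of VC dimension at most $d$. They contain no training example when $r$ fits the data. Hence every such $r$, including $\hat r$, differs from $r^*$ with probability $O((d\log n+\log(1/\delta))/n)$.

### B.2 Lemma 1 and Theorem 1

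Exposure does not depend on the order of a history. It also satisfies
$$F(\varnothing)=0,\qquad 0\le F(H,x)-F(H)\le\bar f(x),\qquad F(H,H')\le F(H)+F(H').\tag{4}$$

*Proof of Lemma 1.* Condition (1) follows from (4). Averaging over $x\sim P$ makes the sum over $j$ telescope:
$$\mathbb E_P\,g_m(X\mid H)=\frac{\mathbb EF(H,Z_{1:m})-F(H)}m\le\frac{\varphi(m)}m.$$
Let $G(H)=\frac1m\sum_{j<m}\mathbb EF(H,Z_{1:j})$, so that $g_m(x\mid H)=G(H,x)-G(H)$. The penalties along $x_{1:T}$ sum to $G(x_{1:T})-G(\varnothing)\ge F(x_{1:T})-\varphi(m)$, which is (3). ∎

*Proof of Theorem 1.* Suppose that $g$ is $(\varepsilon,B)$-cautious, and let $\tau$ be a bounded stopping time. The event $\{\tau\ge t\}$ is determined by $Z_{<t}$. Therefore (3) and (2) give
$$\mathbb EF(Z_{1:\tau})\le B+\sum_t\mathbb E\big[\mathbb 1\{\tau\ge t\}\,g(Z_t\mid Z_{<t})\big]\le B+\varepsilon\,\mathbb E\tau.$$
Thus $B\ge B^*(\varepsilon)$.

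Conversely, suppose that $B^*(\varepsilon)$ is finite. Define
$$U_0=F,\qquad U_{j+1}(H)=\max\{F(H),\ \mathbb EU_j(H,Z_1)-\varepsilon\}.$$
By backward induction, $U_j(H)=\sup_{\tau\le j}\mathbb E[F(H,Z_{1:\tau})-\varepsilon\tau]$. These values increase to
$$U(H)=\sup_\tau\mathbb E[F(H,Z_{1:\tau})-\varepsilon\tau].$$
By (4), $F(H)\le U(H)\le F(H)+B^*(\varepsilon)$. Set $g(x\mid H)=U(H,x)-U(H)$.

For each $\tau$, adding $x$ to $H$ raises the expectation by an amount in $[0,\bar f(x)]$. The same is then true of the supremum, so $g\ge0$ and (1) holds. Monotone convergence in the recursion gives $U(H)\ge\mathbb EU(H,Z_1)-\varepsilon$, which is (2). The penalties sum to $U(x_{1:T})-U(\varnothing)\ge F(x_{1:T})-B^*(\varepsilon)$, which is (3). ∎

### B.3 Three tools

Definition 1 makes sense for any family $\mathcal F$ of $[0,1]$-valued functions in place of $\{f_r\}$.

**Lemma 2 (restarting and clipping).** *Let $g\ge0$ satisfy (3) for $\mathcal F$ with a constant $B_0>0$. Suppose that (2) holds with $\varepsilon_0$ for every history whose exposure under $\mathcal F$ is below $2B_0$. Then every nonempty subfamily of $\mathcal F$ has a uniformly $(2\varepsilon_0,\ 4B_0+2)$-cautious rule.*

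*Proof.* First we restart. Keep a list $H$, charge $2g(x\mid H)$, append $x$, and empty the list whenever $F(H)\ge2B_0$. Every charge is made with $F(H)<2B_0$, so (2) holds with $2\varepsilon_0$.

Call the steps between consecutive resets an epoch. A completed epoch $H$ is charged at least $2(F(H)-B_0)\ge F(H)$, so its contribution to (3) is at most zero. Every epoch has exposure at most $2B_0+1$. A window consists of completed epochs and at most two pieces of epochs. Hence (3) holds on every window with $4B_0+2$.

Next we clip. Let $g'$ be the restarted rule, and let $\bar f$ be the supremum of the subfamily. Keep a list $H'$ of retained steps. If $g'(x\mid H')\ge\bar f(x)$, charge $\bar f(x)$ and discard $x$. Otherwise, charge $g'(x\mid H')$ and retain $x$.

Now (1) holds, and (2) is preserved. Discarded steps contribute at most zero to (3). The retained steps of any window form a window of the retained sequence, so (3) is preserved too. ∎

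**Lifting.** Let $Y$ be uniform on $[0,1]$, and lift $x$ to the random point $(x,\hat r(x)-Y)$. This point lies in $C_r$ with probability $f_r(x)$, and in $\bigcup_{r\in V}C_r$ with probability $\bar f(x)$. Let $\tilde P$ be the law of a lifted draw from $P$. If $V$ has radius $\alpha$, then $\tilde P(C_r)\le\alpha$ for all $r\in V$.

Suppose that $\tilde g$ is uniformly $(\varepsilon,B)$-cautious for the indicators of the sets $C_r$ under $\tilde P$. Define $g(x\mid H)$ as the expectation of $\tilde g$ over independent lifts of $x$ and of each entry of $H$. Taking expectations in (1)–(3) shows that $g$ is uniformly $(\varepsilon,B)$-cautious for $V$ under $P$.

**Counting.** Given a nonempty family $\mathcal C$ of sets, call a list of points *covered* if a single member of $\mathcal C$ contains all of them.

**Lemma 3.** *Let $\mathcal C$ have VC dimension at most $d$, and let $Q(C)\le\beta$ for all $C\in\mathcal C$, where $0<\beta\le1$. Let $p_j$ be the probability that $j$ independent draws from $Q$ are covered. For every $\mu\ge0$,*
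$$\sum_{j\ge0}\frac{\mu^j}{j!}\,p_j\le\exp\big(2+d\ln(1/\beta)+9\beta\mu\big).$$

*Proof.* Fix $j\ge1$ and draw $N=\lceil j/\beta\rceil$ points. Let $E$ be the event that some $C\in\mathcal C$ contains the first $j$ points and at most $3j$ points in all.

Suppose that a set $C$ contains the first $j$ points. The expected number of later points in $C$ is at most $\beta(N-j)\le j$. Markov's inequality therefore gives $\Pr(E)\ge p_j/2$.

Now fix the $N$ points and permute them at random. A given subset of at most $3j$ of them contains the first $j$ with probability at most $(3j/N)^j\le(3\beta)^j$. By Sauer's lemma, the number of subsets cut out by $\mathcal C$ is at most
$$\sum_{i\le d}\binom Ni\le\beta^{-d}(1+\beta)^N\le\beta^{-d}e^{j+1}.$$
Hence $p_j\le2e\,\beta^{-d}(3e\beta)^j$, which also holds for $j=0$. Sum over $j$, using $2e\le e^2$ and $3e\le9$. ∎

### B.4 Theorem 2

*Upper bound.* Put $\Gamma=2+d\ln(1/\alpha)$ and $\xi=\varepsilon/(36\alpha)\ge2$. Among $m$ independent draws from $\tilde P$, let $N_m$ be the largest number that lie in a single $C_r$. Moving the supremum inside the expectation over lifts shows that $\varphi(m)\le\mathbb EN_m$.

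Every sublist of a covered list is covered. By Lemma 3,
$$\mathbb E(1+\xi)^{N_m}\le\mathbb E\sum_{\substack{I\subseteq[m]\\ I\text{ covered}}}\xi^{|I|}=\sum_j\binom mj\xi^jp_j\le e^{\Gamma+9\alpha\xi m}.$$
Jensen's inequality and $\ln(1+\xi)\ge1$ now give
$$\varphi(m)\le\frac{\Gamma}{\ln(1+\xi)}+\frac{\varepsilon m}4 .$$
Choose $m=\lceil4\Gamma/(\varepsilon\ln(1+\xi))\rceil$. Then
$$\varphi(m)\le\frac{\varepsilon m}2\le\frac{2\Gamma}{\ln(1+\xi)}+1\le17R.$$
The last step uses $\Gamma\le2d\ln(1/\alpha)$, $R\ge1$, and $1+y/36\ge y^{1/4}$ for $y=\varepsilon/\alpha\ge72$.

By Lemma 1, $g_m$ is $(\varepsilon/2,17R)$-cautious. Algorithm 1 with $B_0=17R$ applies the construction of Lemma 2 to $g_m$. Its rule is uniformly $(\varepsilon,68R+2)$-cautious, and $68R+2\le70R$.

*Lower bound.* Let $q=\lceil1/\alpha\rceil\le2/\alpha$, let $P$ be uniform on a grid with $d$ rows and $q$ columns, and let $\hat r=1$. Let $V$ contain $\hat r$ and every function that is $0$ on one cell of each row and $1$ elsewhere. The radius is $1/q\le\alpha$. No two cells of a row can both be $0$, so the pseudo-dimension is at most $d$.

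Draw from $P$ in $j$ stages of $m_0$ draws each, where
$$m_0=\Big\lfloor\frac d{4\varepsilon}\Big\rfloor\ge\frac d{8\varepsilon},\qquad j=\Big\lfloor\frac{\ln(1/\alpha)}{\ln(32\varepsilon/\alpha)}\Big\rfloor\ge1.$$
Since $m_0\le dq$, a given cell is hit in a given stage with probability
$$p=1-\Big(1-\frac1{dq}\Big)^{m_0}\ge\frac{m_0}{2dq}\ge\frac{\alpha}{32\varepsilon}.$$
Two distinct cells are both missed with probability $(1-2/(dq))^{m_0}\le(1-p)^2$. They are therefore both hit with probability at most $p^2$.

Fix a row, and let $X$ count its cells that are hit in every stage. Then $\mathbb EX=qp^j\ge1$ and $\mathbb EX^2\le\mathbb EX+(\mathbb EX)^2$. By the Cauchy–Schwarz inequality, $\Pr(X>0)\ge1/2$.

The exposure is the sum over rows of the largest count in the row, so $\varphi(jm_0)\ge dj/2$. Stopping at time $jm_0$ gives
$$B^*(\varepsilon)\ge\frac{dj}2-\varepsilon jm_0\ge\frac{dj}4\ge\frac R{16}.$$
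Here we used $\lfloor y\rfloor\ge y/2$ for $y\ge1$, and $32\varepsilon/\alpha\le(\varepsilon/\alpha)^2$. Theorem 1 completes the proof. ∎

### B.5 Theorem 3

We build a rule for the empirical distribution whose penalty is bounded by a mixture of indicators of simple sets. Restarting keeps those sets simple however long deployment lasts. Uniform convergence then transfers (2) to $P$.

We work in the lifted space and write $C_\theta$ for $C_{r_\theta}$. Unrolling the program's branches expresses $r_\theta(x)<u$ as a Boolean combination of at most $2^{W+1}$ polynomial inequalities of degree at most $2^W$. Fact 2 bounds the pseudo-dimension by $O(W^2)$. Set
$$\beta=15\alpha,\qquad\Gamma=2+d\ln(1/\beta),\qquad L=28\Gamma,\qquad K=\lceil3L+\log_2(1/\alpha)\rceil.$$
Both $L$ and $K$ are $O(d\ln(1/\alpha))$.

**Step 1: the first sample.** Let $\hat P_1$ be the empirical measure of $n_1$ lifted draws, where $n_1$ is given by Fact 1 for dimension $d$ and confidence $\delta/3$. Define
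$$\mathcal C=\{C_\theta:\hat P_1(C_\theta)\le3\alpha\}.$$
With probability at least $1-\delta/3$, the family $\mathcal C$ contains $C_r$ for every $r\in V$, and all its members satisfy $\tilde P(C)\le7\alpha$. From now on, "covered" and the exposure $F$ refer to $\mathcal C$.

**Step 2: a family of simple sets.** For arbitrary points $w_1,\dots,w_j$, let $D(w_1,\dots,w_j)$ be the union of all members of $\mathcal C$ that contain these points. Let $\mathcal D$ be the family of all such sets with $j\le K$.

The case $j=0$ contributes one set, which raises the VC dimension by at most one. In the other cases we may take $j=K$ by repeating a point. Then $w\in D(w_1,\dots,w_K)$ exactly when
$$\exists\theta:\quad\hat P_1(C_\theta)\le3\alpha\ \text{ and }\ w_1,\dots,w_K,w\in C_\theta.\tag{5}$$
The first condition is a Boolean function of $n_1$ membership tests. Formula (5) thus has $W$ quantified variables, $p=(K+1)(W+1)$ free variables, and at most $(n_1+K+1)2^{W+1}$ polynomials of degree at most $2^W$. By Facts 2 and 3, for every value of the first sample, $\mathcal D$ has VC dimension at most
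$$d'=O\big(Wp^2(W+\ln(n_1+K))\big)=\mathrm{poly}\big(W,\ln(1/\alpha),\ln(1/\delta)\big).$$

For programs with the additional operations, Fact 4 shows that $d$ is finite. Applied to (5), with the first sample treated as further parameters, it also gives a finite $d'$ that depends only on the program, $\alpha$ and $\delta$. The remaining steps are the same in both cases.

**Step 3: the second sample.** Take fresh lifted draws $z_1,\dots,z_{n_2}$, with empirical measure $\hat P_2$. Choose $n_2\ge\Gamma/\beta$ just large enough for Fact 1 with dimension $\max\{d,d'\}$ and confidence $\delta/3$. Since $d'$ does not depend on $n_2$, the total $n_1+n_2$ is as claimed.

Apply Fact 1 to $\mathcal C$ and to $\mathcal D$, conditionally on the first sample. With overall probability at least $1-\delta$, the conclusions of Step 1 hold and
$$\hat P_2(C)\le\beta\quad(C\in\mathcal C),\qquad\tilde P(D)\le2\hat P_2(D)+\alpha\quad(D\in\mathcal D).\tag{6}$$
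We fix samples with these properties.

Put $\lambda=\Gamma/(\beta n_2)\le1$. Define $p_j$ as in Lemma 3 for $Q=\hat P_2$. At most $n_2^jp_j/j!$ sets of $j$ sample indices are covered, so Lemma 3 gives
$$\sum_{\substack{I\subseteq[n_2]\\ I\text{ covered}}}(2\lambda)^{|I|}\le\exp(\Gamma+18\beta\lambda n_2)=e^{19\Gamma}\le2^L.\tag{7}$$

**Step 4: the rule.** Let $H=(w_1,\dots,w_t)$ be a lifted history. Call a pair $(I,J)$, with $I\subseteq[n_2]$ and $J\subseteq[t]$, covered if the points $(z_i)_{i\in I}$ and $(w_j)_{j\in J}$ are jointly covered. Define
$$\Psi(H)=\sum_{(I,J)\text{ covered}}\lambda^{|I|},\qquad g_0(w\mid H)=\log_2\frac{\Psi(H,w)}{\Psi(H)}\ge0.$$
By (7), $\Psi(\varnothing)\le2^L$. Some member of $\mathcal C$ contains $F(H)$ entries of $H$, and each subset $J$ of those entries gives a covered pair $(\varnothing,J)$. Thus $\Psi(H)\ge2^{F(H)}$. The penalties telescope, so $g_0$ satisfies (3) for $\mathcal C$ with constant $L$.

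**Step 5: the penalty on the sample.** Fix $H$, and draw a covered pair $(I,J)$ with probability proportional to $\lambda^{|I|}$. Let $D$ be the union of the members of $\mathcal C$ that contain its points.

Appending $w$ to $H$ creates one new covered pair, of equal weight, for each old pair with $w\in D$. Therefore
$$g_0(w\mid H)=\log_2\big(1+\Pr[w\in D]\big)\le\tfrac32\Pr[w\in D].\tag{8}$$

Conditionally on $J$, the normalizing constant for $I$ is at least $1$, because $(\varnothing,J)$ is covered. By (7), $\mathbb E\,2^{|I|}\le2^L$. Jensen's and Markov's inequalities give
$$\mathbb E|I|\le L,\qquad\Pr\big[|I|>L+\log_2(1/\alpha)\big]\le\alpha.\tag{9}$$

Fix an index $i$. Adding $i$ to $I$ is a bijection from the covered pairs with $i\notin I$ and $z_i\in D$ onto the covered pairs with $i\in I$. It multiplies weights by $\lambda$. Moreover, $i\in I$ implies $z_i\in D$. Hence
$$\Pr[z_i\in D]=(1+1/\lambda)\Pr[i\in I].$$
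Averaging over $i$ yields
$$\mathbb E\,\hat P_2(D)=\frac{(1+1/\lambda)\,\mathbb E|I|}{n_2}\le\frac{2L}{\lambda n_2}=56\beta.\tag{10}$$

**Step 6: the penalty on $P$.** Suppose that $F(H)<2L$. Then every covered pair has $|J|<2L$. By (9), $D\in\mathcal D$ except with probability $\alpha$. Combining (8), (6) and (10),
$$\mathbb E_{w\sim\tilde P}\,g_0(w\mid H)\le\tfrac32\,\mathbb E\,\tilde P(D)\le\tfrac32(112\beta+2\alpha)=O(\alpha).$$

Apply Lemma 2 with $B_0=L$ to the subfamily $\{C_r:r\in V\}$. Its union is $\{(x,u):u>\hat r(x)-\bar f(x)\}$, so clipping requires only $\hat r$ and $\bar f$. We obtain a uniformly $(O(\alpha),4L+2)$-cautious rule in the lifted space. Averaging over lifts, as in B.3, completes the proof. ∎

### B.6 The tasks and Theorem 4

*Proof of Proposition 1.* Apply (3) to the sequence of answered states. Each is charged at most $\eta$, and for the true reward $f_r$ is the indicator of a wrong answer. The second claim follows from (2) and Markov's inequality. ∎

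*Proof of Proposition 2.* The function $\ell_t$ is determined by the past. By (1), it is at least $\inf_{r'\in V}r'$. Hence
$$\mathbb E[\ell_t(s_t,a_t)\mid\text{past}]=\int\max_a\ell_t(s,a)\,dQ_t\ge\int\ell_t(s,\pi_t)\,dQ_t'+\int v\,dQ_t''.\tag{11}$$
We have $r-\ell_t\le|r-\hat r|+g(\cdot\mid x_{<t})$. The right side is nonnegative and has $P$-mean at most $\alpha+\varepsilon$. By the definition of a $\kappa$-split,
$$\int\ell_t(s,\pi_t)\,dQ_t'\ge\int r(s,\pi_t)\,dQ_t'-\kappa(\alpha+\varepsilon).$$
Sum over $t$ and apply (3). ∎

*Proof of Proposition 3.* Since $|A_M|\le1+\Lambda$, the members of $V$ take values in $[0,1]$. All of them equal $1/2$ at the fallback action, so $v\ge1/2$. Proposition 2, after rescaling, gives
$$\mathbb E\sum_tA_M(s_t,a_t)\ge\mathbb E\sum_t\int A_M(s,\pi_t)\,dQ_t'-\Lambda'\big[\kappa(\alpha+\varepsilon)T+B\big].$$
Telescoping the definition of $A_M$ gives
$$\mathbb E\sum_tr_M(s_t,a_t)=T\rho_M+\mathbb E\sum_tA_M(s_t,a_t)+\mathbb E[b_M(s_1)-b_M(s_{T+1})].$$
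The last term is at least $-\Lambda$. ∎

*Proof of Theorem 4.* Set $\varepsilon=1/(32\kappa T)$ and $\alpha=\varepsilon/72$. By Fact 5, $V$ contains an $\alpha$-cover $r_1,\dots,r_N$ with $\ln N=O(d\ln(\kappa T))$. For each $i$, apply Theorem 2 to the model $r_i$ and the set
$$V_i=\{r\in V:\mathbb E_P|r-r_i|\le\alpha\}.$$
Run all these rules on the agent's history. They give penalized models $\ell_t^i$ satisfying $\inf_{r'\in V}r'\le\ell_t^i\le r_i$, with $B=O(d\ln(\kappa T))$.

Let $\omega_t$ be the exponential weights of Fact 6 for the past losses $\ell_\tau^i(x_\tau)$, $\tau<t$. The agent acts greedily on $\ell_t=\sum_i\omega_t(i)\ell_t^i$. Every $r\in V$ belongs to some $V_i$, so
$$\sum_t\ell_t(x_t)\le\sum_t\ell_t^i(x_t)+\sqrt{(T/2)\ln N}\le\sum_tr(x_t)+B+\sqrt{(T/2)\ln N}.$$

Inequality (11) holds for this $\ell_t$. By (2),
$$\int\ell_t(s,\pi_t)\,dQ_t'\ge\sum_i\omega_t(i)\int r_i(s,\pi_t)\,dQ_t'-\kappa\varepsilon\ge\inf_{r'\in V}\int r'(s,\pi_t)\,dQ_t'-\kappa\varepsilon.$$
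The total shortfall is therefore at most $B+\sqrt{(T/2)\ln N}+\kappa\varepsilon T$. This is $O(\sqrt{dT\ln(\kappa T)})$ when $d\ln(\kappa T)\le T$. Otherwise the claim is immediate, because the shortfall never exceeds $T$. ∎
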